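# A short proof of asynchronous convergence for Markov Chain Monte Carlo with shared memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Chain Monte Carlo (MCMC) sampler can be run on several threads that read and overwrite one shared state without waiting for each other. Terenin and Xing proved that, under bounded delays, the distribution of this state still converges to the target. We prove their theorem in three sentences by tracing each write back to the initial state. The argument uses no contraction property and no outside result, and it gives an explicit rate. A variant shows that, with finitely many threads, the bound on delays can be dropped.

## 1 Introduction

MCMC is sequential by design, since each state is drawn from the one before it. An *asynchronous* implementation lets each thread proceed from whichever state it last saw. No thread then sits idle, but the output need not be a Markov chain, so its convergence has to be justified afresh.

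For Gibbs sampling, where threads update separate coordinates, Johnson et al. [6] showed that asynchronous execution can diverge. De Sa et al. [3] bounded its bias and mixing time under Dobrushin's condition, and Terenin et al. [10] studied a Metropolis–Hastings correction. Terenin and Xing [11, Theorem 4] treated an arbitrary convergent sampler whose *entire* state is read and written at once, and proved convergence under bounded delays.

Their proof is the closest earlier work, and the only proof of that theorem we have found in the literature. It uses monotonicity of total variation distance [7, Proposition 13.3.2] to show that the largest error in a sliding window decreases to a limit. It then counts the transitions behind each write, takes the minimum of these counts over a sliding window, and extracts a subsequence along which the error vanishes.

The theorem can also be deduced from the general theory of asynchronous iterations [1, 2, 5], by taking the tails of the synchronous trajectory as the nested sets in Bertsekas's convergence theorem. That route moves the work into the general theorem, whose proof inductively constructs a time after which the iterates stay in each set.

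In this article, we show that the transition count, which is due to Terenin and Xing, suffices on its own once it is bounded directly. This removes the monotonicity result, both sliding windows and the subsequence, and needs no nested sets. Section 2.1 contains the whole proof. Section 2.2 gives an extension on which the proof does not depend.

## 2 Asynchronous Markov Chain Monte Carlo

We work in the setting of [11], which starts from a sampler that converges on a single thread.

**Definition 1.** Let $\mathscr M$ be the set of Borel probability measures on a topological space $\Omega$, with distance $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. A Markov operator $P:\mathscr M\to\mathscr M$ has *limiting distribution* $\pi\in\mathscr M$ if, for every $\mu\in\mathscr M$,

$$\|P^n(\mu)-\pi\|_{\rm TV}\to0\qquad\text{as }n\to\infty. \tag{1}$$

The convergence may be arbitrarily slow, and need not be uniform in $\mu$.

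### 2.1 Asynchronous MCMC with shared memory and bounded delays

**Algorithm 2.** Shared memory initially holds $x_0\sim\mu_0$. Every thread repeats these steps at its own pace.

1. Copy the state currently in memory.
2. Apply one transition of $P$ to the copy.
3. Overwrite memory with the result.

Let $x_k$ be the $k$th value written, and let $\mu_k$ be its distribution. Time is counted in writes, and start-up counts as an update by every thread at time $0$. Terenin and Xing make three assumptions.

- **(a) Reads and writes are never partial.** Thus, for $k\ge1$, the value $x_k$ is computed from a single earlier value $x_{r(k)}$, with $0\le r(k)<k$. We call $r$ the *schedule*.
- **(b) $P$ stays time-homogeneous under asynchronous execution.** Thus the same operator $P$ always takes the distribution read to the distribution written.
- **(c) Consecutive updates by a thread are at most $b$ apart.** A thread reads after its own previous update, so $r(k)\ge k-b$.

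In symbols, for every $k\ge1$,

$$\mu_k=P(\mu_{r(k)}), \tag{2}$$

$$1\le k-r(k)\le b. \tag{3}$$

Up to a shift of index, (2) and (3) are exactly the formal hypothesis of [11, Appendix A].

**Theorem 3** (Terenin and Xing). *Let $P$ have limiting distribution $\pi$, and let $\mu_0$ be arbitrary. Under assumptions (a)–(c), Algorithm 2 satisfies $\|\mu_k-\pi\|_{\rm TV}\to0$ as $k\to\infty$.*

*Proof.* By (3), the indices $k,\ r(k),\ r(r(k)),\dots$ fall by at least $1$ and at most $b$ at each step, so they reach $0$ after some number $n_k\ge k/b$ of steps. Applying (2) once for each step gives

$$\mu_k=P^{n_k}(\mu_0). \tag{4}$$

Since $n_k\ge k/b\to\infty$, the right-hand side converges to $\pi$ by (1). ∎

| write $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| index read, $r(k)$ | 0 | 0 | 1 | 3 | 4 | 3 | 5 |
| steps back to $0$, $n_k$ | 1 | 1 | 2 | 3 | 4 | 3 | 5 |

*Figure 1. The execution drawn in [11, Figure 1]. The path $7\to5\to4\to3\to1\to0$ has five steps, so $\mu_7=P^5(\mu_0)$.*

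The proof also yields a rate, which is not given in [11]:

$$\|\mu_k-\pi\|_{\rm TV}\le\sup_{n\ge k/b}\|P^n(\mu_0)-\pi\|_{\rm TV}. \tag{5}$$

So if the synchronous sampler is within $\varepsilon$ of $\pi$ from step $N$ onward, the asynchronous one is within $\varepsilon$ from write $bN$ onward. A slowdown of this form is familiar for strict contractions [4, Lemma 3.1].

The factor $b$ cannot be improved. Let $b$ threads all read $x_0$ and then write in rotation, each reading again immediately after its own write. Then $r(k)=\max(k-b,0)$, and $n_k=\lceil k/b\rceil$ exactly.

### 2.2 Asynchronous MCMC with unbounded and random delays

One might prefer to measure $b$ in seconds, let threads start late or stop, or make the schedule random. The identity (4) handles all of these, because we only need $n_k\to\infty$. We continue to assume that the sequence of writes is infinite.

**Theorem 4.** *Let $P$ have limiting distribution $\pi$, and assume (a). Allow the schedule to be random, and suppose that, conditionally on it, $x_0\sim\mu_0$ and the distributions of the writes satisfy (2). If almost surely each set $r^{-1}(j)$ is finite, then $\|\mu_k-\pi\|_{\rm TV}\to0$. This finiteness condition always holds when there are finitely many threads.*

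*Proof.* See Appendix A. The writes form a finitely branching tree rooted at $x_0$, and only finitely many of them can lie within a given distance of the root. ∎

Both the method and the conclusion have relatives in stochastic gradient descent. Tyurin and Sivtsov [12] arrange the iterates in a tree, and Mishchenko et al. [8] replace delay bounds by the number of workers.

For a fixed schedule, the finiteness condition is essentially necessary. If $r^{-1}(j)$ is infinite, then $\mu_k=P(\mu_j)$ infinitely often, which prevents convergence to $\pi$ unless $P(\mu_j)$ already equals $\pi$.

The conditional hypothesis of Theorem 4 holds when the schedule is independent of the initial state and the sampler's random numbers. Some hypothesis like (2) is needed, here as in [11], because timing that depends on the sampled values can destroy convergence. For example, let $P$ draw a fresh fair bit. In each round, let two threads both read and draw, and let the smaller bit be written first. Delays are bounded, yet $\Pr(x_k=1)$ alternates between $1/4$ and $3/4$. Murray et al. [9] study a related bias caused by state-dependent computing times.

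The argument relies on each write having a single parent. In the compute cluster algorithms that [11] goes on to discuss using the theory of [10], an update combines several earlier states, and we make no claim about those algorithms.

## Appendix A: proof of Theorem 4

Fix a schedule for which every $r^{-1}(j)$ is finite. Since $r(k)<k$, iterating $r$ from $k$ reaches $0$ after a finite number $n_k$ of steps. As in (4), the conditional distribution of $x_k$ is $P^{n_k}(\mu_0)$.

The sets $L_n=\{k:n_k=n\}$ satisfy $L_0=\{0\}$ and $L_{n+1}=r^{-1}(L_n)$, so each is finite by induction. Hence $n_k\to\infty$. Averaging over the schedule gives

$$\|\mu_k-\pi\|_{\rm TV}=\sup_A\Big|\,\mathbb E\big[P^{n_k}(\mu_0)(A)-\pi(A)\big]\Big|\le\mathbb E\,\|P^{n_k}(\mu_0)-\pi\|_{\rm TV},$$

which tends to $0$ by (1) and bounded convergence.

Finally, suppose there are $m$ threads. Once a thread has written $x_k$ with $r(k)=j$, all its later reads return values of index at least $k>j$. Each thread therefore contributes at most one element to $r^{-1}(j)$, and so $|r^{-1}(j)|\le m$. ∎
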